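# SIGN REVERSAL AND A REGULARITY THRESHOLD FOR THE UNDAMPED CRANK–NICOLSON SAV SCHEME FOR THE 3D CAHN–HILLIARD EQUATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the vanishing time step limit of the time-discrete Crank–Nicolson scalar auxiliary variable (SAV) scheme, with extrapolated nonlinearity, for the periodic three-dimensional Cahn–Hilliard equation with a quartic potential. Suppose that the first step is also a Crank–Nicolson step. We prove that the scheme converges for all data in $H^s$ if $s>3/2$, and diverges for a residual set of data in $H^s$ if $1\le s<3/2$, although it is unconditionally energy stable. For a residual set in $H^1$ we identify a wrong limit. Along a sequence of time steps, the auxiliary variable changes sign in a vanishing initial layer, and on a short time interval the solutions converge to a gradient flow whose nonlinear term has a negative coefficient. One first-order starting step restores convergence for all $H^1$ data.

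**Key words.** scalar auxiliary variable, Crank–Nicolson, Cahn–Hilliard, nonsmooth data, nonconvergence

**AMS subject classifications.** 65M12, 35K35, 35K55, 35B44

## 1. Introduction.

This paper asks whether the Crank–Nicolson SAV scheme [13, 14] converges for all data of finite energy, and what it computes when it does not.

Shen and Xu [12] proved two kinds of results for the first-order SAV scheme: convergence under mild hypotheses, and error estimates for smooth solutions. For the Crank–Nicolson scheme they stated only the second kind, with data in $H^4$ [12, Theorem 5.1]. For first-order SAV discretizations of Cahn–Hilliard equations, convergence is now known for $H^1$ data; see Lam and Wang [5, Theorem 3.1], and also Metzger [9]. The Crank–Nicolson scheme dissipates the same modified energy, so one might expect the same conclusion. We show that in three dimensions this is false.

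The defects of SAV methods that we know from the literature are of other kinds. At a fixed time step, the auxiliary variable drifts [4, 15], steady states are perturbed [2], and monotonicity may be lost [8]. For stochastic equations, the update of the auxiliary variable needs a correction [10]. A splitting that is incompatible with this update can converge to modified dynamics [7]. Here the equation is deterministic, the scheme is consistent, the datum is fixed, and the time step tends to zero.

Let $\Omega=(\mathbb R/2\pi\mathbb Z)^3$, $a>0$, $b\in\mathbb R$, $\lambda\ge0$, and consider
$$u_t=\Delta(Lu+g(u)),\qquad L=-\Delta+\lambda,\qquad g(u)=au^3-bu,\qquad u(0)=u^0. \tag{1.1}$$
This includes the usual double-well potential with any linear stabilization $\lambda$. Put
$$E_1[u]=\int_\Omega\Big(\frac a4u^4-\frac b2u^2\Big)dx+C_0,\qquad R(u)=\sqrt{E_1[u]},\qquad \beta(u)=R'(u)=\frac{g(u)}{2R(u)},$$
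where $C_0$ is any constant for which $\inf E_1>0$. With time step $\tau\le1$, the scheme [12, (5.1)] is
$$\frac{u^{n+1}-u^n}{\tau}=\Delta\big(Lm^n+\xi_ng(\bar u^n)\big),\qquad r^{n+1}-r^n=\big(\beta(\bar u^n),u^{n+1}-u^n\big), \tag{1.2}$$
where
$$m^n=\frac{u^{n+1}+u^n}2,\qquad \bar u^n=\frac{3u^n-u^{n-1}}2,\qquad r^{n+1/2}=\frac{r^{n+1}+r^n}2,\qquad \xi_n=\frac{r^{n+1/2}}{R(\bar u^n)}.$$
We set $u^{-1}=u^0$ and $r^0=R(u^0)$. The *undamped start* uses (1.2) for all $n\ge0$. The *Euler start* uses the first-order scheme at $n=0$: it replaces $m^0$ by $u^1$ and $\xi_0$ by $r^1/R(u^0)$. In both cases the mean of $u^n$ is conserved, and
$$\tfrac12(Lu^{n+1},u^{n+1})+(r^{n+1})^2+\tfrac1\tau\|(-\Delta)^{-1/2}(u^{n+1}-u^n)\|^2\le\tfrac12(Lu^n,u^n)+(r^n)^2. \tag{1.3}$$

Our results for (1.2) are the following.

- With the undamped start, the scheme converges for $u^0\in H^s$, $s>3/2$. With the Euler start, it converges for $u^0\in H^1$ (Theorem 3.1).
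- With the undamped start and $1\le s<3/2$, it diverges for a residual set of data in $H^s$, even in the sense of distributions (Theorem 4.2).
- With the undamped start and a residual set of data in $H^1$, a subsequence converges on a short time interval to a solution of
$$u_t=\Delta\Big(Lu+\Big(1-\frac{2R(u^0)}{R(u)}\Big)g(u)\Big) \tag{1.4}$$
(Theorem 5.3). At $t=0$ the coefficient of $g$ is $-1$ instead of $1$.

The mechanism is as follows. Crank–Nicolson multiplies very high Fourier modes by nearly $-1$, and on such modes (1.2) acts as a gradient *ascent* for $\int u^4$. A narrow bump of small energy can therefore grow at the expense of $r^2$. For a suitable bump, $r$ passes through zero, and the bump then retraces its path and returns the energy. The law (1.3), which sees only $r^2$, does not detect the change of sign.

The weak damping of high modes by the extrapolated Crank–Nicolson method is well known [1]. Damping by Euler starting steps is Rannacher's device [11]. For linear problems it restores the order of convergence, whereas here it restores convergence itself. The proof in section 4 is a discrete, perturbed form of Levine's blowup argument [6].

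Section 2 contains estimates valid for all finite-energy data. Convergence is proved in section 3, divergence in section 4, and the sign reversal in section 5. Section 6 discusses the scope of the results.

We write $\|\cdot\|$ and $\|\cdot\|_s$ for the $L^2$ and $H^s$ norms, $\Pi$ for the projection onto functions of mean zero, $\|w\|_{-1}=\|(-\Delta)^{-1/2}\Pi w\|$, and $\|w\|_L^2=(Lw,w)$. We often use $H^1\subset L^6$ and $\|w\|_{-1}\le C\|w\|_{L^{6/5}}$. For $w$ of mean zero, $\|w\|_L$ is equivalent to $\|w\|_1$, and $\|w\|^2\le\|w\|_{-1}\|w\|_L$. Let $t_n=n\tau$, let $u_\tau$ be the piecewise linear interpolant of $u^n$, and let $\xi_\tau=\xi_n$ on $[t_n,t_{n+1})$. Constants $C$ depend only on $a,b,\lambda,C_0$, the Sobolev indices, and a bound $M$ for $\|u^0\|_1$. Constants $K$ may depend on the other fixed objects, but not on $\tau$ or $n$. All $o(\cdot)$ terms refer to $\tau\to0$ and are uniform in $n$. A set is *residual* if its complement is meager.

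## 2. Energy estimates.

A weak solution is a distributional solution with $u\in L^\infty(0,T;H^1)$ and $u_t\in L^2(0,T;H^{-1})$. We recall that (1.1) has at most one. Indeed, the difference $w$ of two solutions satisfies
$$\tfrac12\tfrac d{dt}\|w\|_{-1}^2+\|w\|_L^2\le|b|\|w\|^2\le\|w\|_L^2+\tfrac{b^2}4\|w\|_{-1}^2.$$

Put $d^n=(u^{n+1}-u^n)/2$, with $d^{-1}=d^{-2}=0$. The first equation of (1.2) reads
$$\tfrac2\tau(-\Delta)^{-1}d^n+\Pi\big(Lm^n+\xi_ng(\bar u^n)\big)=0. \tag{2.1}$$
Eliminating $r^{n+1}$ gives a coercive linear problem for $d^n$. Hence, for fixed $\tau$ and $n$, the triple $(u^n,r^n,\xi_n)\in H^1\times\mathbb R^2$ is well defined and depends continuously on $u^0\in H^1$. By (1.3),
$$\|u^n\|_1+|r^n|+|\xi_n|\le C,\qquad \sum_n\|d^n\|_{-1}^2\le C\tau. \tag{2.2}$$
Let $D_n=\|d^n\|+\|d^{n-1}\|+\|d^{n-2}\|$. Interpolation and the Cauchy–Schwarz inequality give
$$D_n\le C\tau^{1/4},\qquad \sum_{n=j}^kD_n^2\le C(t_k-t_j+\tau)^{1/2},\qquad \|u^k-u^j\|\le C(t_k-t_j)^{1/4}. \tag{2.3}$$
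On bounded subsets of $H^1$, Hölder's inequality gives $\|g(v)\|\le C$ and
$$|R(v)-R(w)|+\|g(v)-g(w)\|_{L^{6/5}}+\|\beta(v)-\beta(w)\|_{L^{6/5}}\le C\|v-w\|. \tag{2.4}$$

**Lemma 2.1.** *Let $u^0\in H^1$, with either start. Every sequence $\tau\to0$ has a subsequence along which, for all $T$, $u_\tau\to u$ in $C([0,T];L^2)$ and $\xi_\tau\to\xi$ weak-star in $L^\infty(0,T)$. The limit is a weak solution of $u_t=\Delta(Lu+\xi g(u))$, $u(0)=u^0$.*

*Proof.* Compactness follows from (2.2), (2.3) and the Arzelà–Ascoli theorem. By (2.3), $m^n$ and $\bar u^n$ have the same uniform $L^2$ limit as $u_\tau$. By (2.4), $g(\bar u^n)$ converges uniformly in $L^{6/5}$. So we can pass to the limit in the first equation of (1.2). ∎

### 2.1. The drift of the auxiliary variable.

Define
$$\delta_n=R(m^n)-r^{n+1/2},\qquad e^n=d^n+d^{n-1},\qquad \kappa=\|d^0\|_L^2+\tfrac2\tau\|d^0\|_{-1}^2,$$
$$H_n=a\big((\bar u^n)^3-(\bar u^{n-1})^3,\bar u^n-\bar u^{n-1}\big)\ge0,\qquad \rho_n=D_n\big(D_n+\|e^n\|_1+\|e^{n-1}\|_1\big).$$

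**Lemma 2.2.** *With the undamped start, $\kappa\le C$, and $\kappa\to0$ as $\tau\to0$ for fixed $u^0\in H^1$. For $k,n\ge1$,*
$$\sum_{j=0}^k\|e^j\|_1^2\le C\Big(\kappa+\sum_{j=1}^kD_j^2\Big), \tag{2.5}$$
$$\Big|\|d^n\|_L^2-\|d^{n-1}\|_L^2+\tfrac2\tau\|d^n-d^{n-1}\|_{-1}^2-\tfrac12\xi_nH_n\Big|\le C\rho_n, \tag{2.6}$$
$$\Big|\delta_n-\delta_{n-1}-\frac{H_n}{8R(\bar u^n)}\Big|\le C\rho_n. \tag{2.7}$$

*Proof.* Testing (2.1) at $n=0$ with $d^0$ gives $\kappa=-(Lu^0+\xi_0g(u^0),d^0)$. This is bounded. It tends to zero because $d^0\to0$ weakly in $H^1$.

For $n\ge1$ we have the identities
$$e^n=m^n-m^{n-1},\qquad \bar u^n=m^{n-1}+2d^{n-1},\qquad 4d^{n-1}=\bar u^n-\bar u^{n-1}+e^{n-1}.$$
Let $h^n=\xi_ng(\bar u^n)-\xi_{n-1}g(\bar u^{n-1})$. By (1.2) and (2.4), $|\xi_n-\xi_{n-1}|+\|h^n\|_{L^{6/5}}\le CD_n$. The difference of two consecutive equations (2.1) is
$$\tfrac2\tau(-\Delta)^{-1}(d^n-d^{n-1})+Le^n+\Pi h^n=0.$$
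Testing it with $e^n$ and summing gives (2.5). Testing it with
$$d^n-d^{n-1}=e^n-\tfrac12e^{n-1}-\tfrac12(\bar u^n-\bar u^{n-1})$$
gives (2.6), because $(h^n,\bar u^n-\bar u^{n-1})=\xi_nH_n+O(D_n^2)$.

With $\beta_n=\beta(\bar u^n)$, we have
$$\begin{aligned}r^{n+1/2}-r^{n-1/2}&=(\beta_n,e^n)-(\beta_n-\beta_{n-1},d^{n-1})\\&=(\beta_n,e^n)-\tfrac14(\beta_n-\beta_{n-1},\bar u^n-\bar u^{n-1})+O(\rho_n)\\&=(\beta_n,e^n)-\frac{H_n}{8R(\bar u^n)}+O(\rho_n).\end{aligned}$$
The mean value theorem and (2.4) give $R(m^n)-R(m^{n-1})=(\beta_n,e^n)+O(\rho_n)$. Subtracting proves (2.7). ∎

The sign of $H_n$ implies that $\xi_n$ can rise only slowly, however fast it may fall.

**Corollary 2.3.** *With the undamped start, if $j\le k$ and $t_k\le1$, then*
$$\xi_k\le\xi_j+C(t_k-t_j+\tau)^{1/4}.$$

*Proof.* Put $\vartheta=(t_k-t_j+\tau)^{1/4}$. By (2.3) and (2.5), $\sum_{j<n\le k}\rho_n\le C\vartheta$. Thus (2.7) gives $\delta_k\ge\delta_j-C\vartheta$. Now use $\xi_n=(R(m^n)-\delta_n)/R(\bar u^n)$, together with (2.3) and (2.4). ∎

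## 3. Convergence.

Suppose that $(w^{n+1}-w^n)/\tau=\Delta(\tfrac12L(w^{n+1}+w^n)+h)$. Testing each Fourier mode with the corresponding mode of $w^{n+1}+w^n$ gives
$$\|w^{n+1}\|_s^2\le\|w^n\|_s^2+\tfrac\tau2\|h\|_s^2. \tag{3.1}$$
We also use the product estimate $\|g(v)\|_s\le C(1+\|v\|_{L^\infty}^2)\|v\|_s$ and Agmon's inequality $\|v\|_{L^\infty}^2\le C\|v\|_1\|v\|_2$.

**Theorem 3.1.** *Assume either*

(i) *the undamped start and $u^0\in H^s$ with $s>3/2$, or*

(ii) *the Euler start and $u^0\in H^1$.*

*Then, for every $T$, $\xi_\tau\to1$ uniformly on $[0,T]$, and $u_\tau$ converges in $C([0,T];L^2)$ to the weak solution of* (1.1).

*Proof.* All sums run over $t_n\le T+1$. In case (i), we may assume $s\le2$, and we put $z^n=0$. In case (ii), put $s=2$, $A=-\Delta L$, and
$$z^n=\Big(\frac{1-\tau A/2}{1+\tau A/2}\Big)^{n-1}(1+\tau A)^{-1}u^0,\qquad n\ge1.$$
For $x>0$ we have $(1+x)^{-2}\sum_{n\ge0}\big(\frac{1-x/2}{1+x/2}\big)^{2n}\le\frac1{2x}$ and $\frac{x}{1+x/2}\le\sqrt x$. Hence
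$$\|z^n\|_1\le C,\qquad \|z^{n+1}-z^n\|_{-1}\le C\sqrt\tau,\qquad \tau\sum_{n\ge1}\|z^n\|_3^2\le K.$$
By interpolation, $\|z^n\|_{L^\infty}^4\le C\|z^n\|_2^2\le C\|z^n\|_3$.

Let $w^n=u^n-z^n$. Then $\|w^1\|_s+\|w^2\|_s\le K$. In case (i) this follows from (3.1). In case (ii) it holds because $\|g(\bar u^n)\|\le C$, and $\tau\Delta(1+\theta\tau A)^{-1}$ maps $L^2$ to $H^2$ uniformly in $\tau$ for $\theta=\frac12,1$. Also, (2.1) and (2.2) give $\tau\sum_{n\ge1}\|m^n\|_2^2\le K$.

Put $X_n=\max_{1\le k\le n}\|w^k\|_s^2$ and $Z_n=\|z^n\|_3+\|z^{n-1}\|_3$. Let $n\ge2$, and suppose that $\|w^k-w^{k-1}\|_{L^\infty}\le1$ for $2\le k\le n$. Since $\bar u^n=m^{n-1}+u^n-u^{n-1}$,
$$\|\bar u^n\|_{L^\infty}^4\le C(1+\|m^{n-1}\|_2^2+Z_n).$$
Moreover, $\|\bar u^n\|_s^2\le C(X_n+Z_n)$. In case (ii), Agmon's inequality also gives $Z_n\|\bar u^n\|_{L^\infty}^4\le CZ_n(X_n+Z_n)$. Therefore (3.1) yields, in both cases,
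$$X_{n+1}\le X_n+C\tau\big(1+\|m^{n-1}\|_2^2+Z_n^2\big)(1+X_n).$$
By Gronwall's inequality, $X_{n+1}\le K$. The function $w^{n+1}-w^n$ has mean zero, is bounded in $H^s$, and is $O(\sqrt\tau)$ in $H^{-1}$. As $s>3/2$, its $L^\infty$ norm is at most $1$ for small $\tau$. The same reasoning applies to $w^2-w^1$, so by induction $X_n\le K$ throughout.

It follows that $\tau\sum_{n\ge1}\|d^n\|_s^2\le K$. Interpolating with (2.2),
$$\sum_{n\ge1}\|d^n\|^2\le K\tau^{(s-1)/(s+1)}.$$
For $n\ge1$ we have $\|u^n\|_{L^\infty}^2\le K$ in case (i), and $\|u^n\|_{L^\infty}^2\le C\|u^n\|_2\le K\tau^{-1/4}$ in case (ii). For some $v$ on the segment from $u^n$ to $u^{n+1}$,
$$R(u^{n+1})-R(u^n)-(r^{n+1}-r^n)=2\big(\beta(v)-\beta(\bar u^n),d^n\big).$$
For $n=0,1$ this is $O(\tau^{1/4})$ by (2.3) and (2.4). For $n\ge2$ its modulus is at most
$$C\big(1+\max_{k\ge1}\|u^k\|_{L^\infty}^2\big)\big(\|d^n\|^2+\|d^{n-1}\|^2\big).$$
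These bounds sum to $O(\tau^{(s-1)/(s+1)})$ in case (i) and to $O(\tau^{1/12})$ in case (ii). Thus $r^n-R(u^n)=o(1)$ and $\xi_n=1+o(1)$. Lemma 2.1 and uniqueness complete the proof. ∎

## 4. Divergence.

From now on we use the undamped start.

### 4.1. The alternating component.

Let $u^0=\phi+y^0$, where $\phi\in C^\infty$ is fixed, and $y^0$ has mean zero and may depend on $\tau$. Define $U^n$ by the first equation of (1.2), with $U^{-1}=U^0=\phi$, *using the coefficients $\xi_n$ generated by $u^0$*. Since $|\xi_n|\le C$, (3.1) shows that on a time interval independent of $\tau$,
$$\|U^n\|_6\le K,\qquad \|U^{n+1}-U^n\|_2\le K\tau.$$
We use $U^n$ only for $t_n=o(1)$, so that $U^n=\phi+o(1)$ in $H^2$. Put
$$y^n=(-1)^n(u^n-U^n),\qquad \bar y^n=\tfrac12(3y^n+y^{n-1}),\qquad f^n=3a(-1)^n\bar U^n(\bar y^n)^2+g'(\bar U^n)\bar y^n.$$
Note that $y^{-1}=-y^0$ and $\bar y^0=y^0$. All $y^n$ have mean zero, and
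$$\bar u^n=\bar U^n+(-1)^n\bar y^n,\qquad g(\bar u^n)=g(\bar U^n)+(-1)^n\big(a(\bar y^n)^3+f^n\big).$$
Subtracting the equations for $u^n$ and $U^n$ gives
$$\tfrac12L(y^{n+1}-y^n)+\tfrac1\tau(-\Delta)^{-1}(y^{n+1}+y^n)=\xi_n\Pi\big(a(\bar y^n)^3+f^n\big). \tag{4.1}$$
The second equation of (1.2) gives
$$\Big|r^{n+1}-r^n+\frac{(a(\bar y^n)^3+f^n,\,y^{n+1}+y^n)}{2R(\bar u^n)}\Big|\le K\big(\tau+\|y^{n+1}+y^n\|_{-1}\big). \tag{4.2}$$

### 4.2. Data below $H^{3/2}$.

Fix a nonzero $\psi\in C_c^\infty(\mathbb R^3)$ with zero integral, and let $\Lambda=\log(1/\tau)$.

**Proposition 4.1.** *For each $M$ there is $\eta\in(0,\frac12]$ with the following property. Let $\phi\in C^\infty$, $\|\phi\|_1<M$, and $y^0=\Lambda\psi(x/\sqrt\tau)$. For every sufficiently small $\tau$, there is $n$ with $t_n\le1/\Lambda$ and $\xi_n<1-\eta$.*

*Proof.* Suppose instead that, along a sequence $\tau\to0$, we have $\xi_n\ge1-\eta$ for all $n\le N=\lfloor1/(\Lambda\tau)\rfloor$. Define
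$$W_n=\|y^n\|_L^2,\qquad P_n=\tfrac1\tau\|y^n\|_{-1}^2,\qquad Q_n=a\|y^n\|_{L^4}^4,\qquad \gamma_n=\|y^{n+1}-y^n\|_L^2,$$
$$J_n=2\xi_{n-1}Q_n-P_n-\tfrac1{100}\gamma_{n-1},\qquad \|w\|_*^2=\|w\|_L^2+\tfrac2\tau\|w\|_{-1}^2.$$

*Step 1: preliminary bounds.* We have $u^0\to\phi$ in $H^1$. By (2.3), for $n\le N$, $u^n\to\phi$ and $y^n\to0$ in $L^2$. Consequently $\|y^n\|_{L^3}=o(1)$ and
$$Q_n\le a\|y^n\|_{L^3}^2\|y^n\|_{L^6}^2=o(W_n).$$
Also $\|u^n\|_L^2=\|\phi\|_L^2+W_n+o(1)$ and $r^n=\xi_nR(\phi)+o(1)$. So (1.3) gives $\frac12W_n+\xi_n^2R(\phi)^2\le R(\phi)^2+o(1)$. For small $\tau$, therefore,
$$\tfrac12\le\xi_n\le\tfrac32,\qquad W_n\le C\eta. \tag{4.3}$$
Write $y^{n+1}+y^n=(y^{n+1}-y^n)+2y^n$ in (4.1) and test with $y^{n+1}-y^n$. This gives
$$\|y^{n+1}-y^n\|_*\le3\|a(\bar y^n)^3+f^n\|_{-1}+(8P_n)^{1/2}. \tag{4.4}$$

We shall prove by induction that, for $1\le n\le N$,
$$\|y^n-y^{n-1}\|_*^2\le25Q_{n-1},\qquad W_n\ge\sqrt\tau,\qquad J_n\ge\Lambda^{1/3}\tau^{2/3}W_n^{5/3}. \tag{4.5}$$
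For $w$ of mean zero, $\|w\|_{L^4}^4\le\|w\|\|w\|_{L^6}^3\le C\tau^{1/4}\|w\|_*^4$. So the first inequality of (4.5) implies
$$\gamma_{n-1}=o(W_{n-1}),\qquad \|y^n-y^{n-1}\|_{L^4}^4=o(Q_{n-1}). \tag{4.6}$$
In particular, $W_n/W_{n-1}$ and $Q_n/Q_{n-1}$ are then $1+o(1)$. We always have $P_n\le2P_{n-1}+\|y^n-y^{n-1}\|_*^2$.

*Step 2: the case $n=1$.* By scaling,
$$W_0\asymp\Lambda^2\tau^{1/2},\quad Q_0\asymp\Lambda^4\tau^{3/2},\quad P_0\le K\Lambda^2\tau^{3/2},\quad \|a(y^0)^3+f^0\|_{-1}\le K\Lambda^3\tau^{5/4}.$$
By (4.4), $\|y^1-y^0\|_*^2+P_1=o(Q_0)$. Hence $J_1\ge Q_0/2$, while $\Lambda^{1/3}\tau^{2/3}W_1^{5/3}\asymp\Lambda^{11/3}\tau^{3/2}$. This proves (4.5) for $n=1$.

*Step 3: the perturbation terms.* Assume (4.5) up to some $n<N$, and write $Q=Q_n$, $W=W_n$. Then $P_k\le3Q_k$ for $-1\le k\le n$. Since $J_n\le3Q$, we also have
$$\tau\le(\tau W)^{2/3}=o(Q/W).$$
Let $k\in\{n-1,n\}$. Then $\|\bar y^k\|_{-1}^2\le C\tau Q$ and $\|\bar y^k\|^4\le C\tau QW$, so
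$$\begin{aligned}\|\bar U^k(\bar y^k)^2\|_{-1}^2&\le K\|\bar y^k\|_{L^{12/5}}^4\le K\|\bar y^k\|^{8/3}\|\bar y^k\|_{L^4}^{4/3}\le KQ(\tau W)^{2/3}=o(Q^2/W),\\ \|g'(\bar U^k)\bar y^k\|_{-1}^2&\le K\tau Q=o(Q^2/W).\end{aligned} \tag{4.7}$$
Furthermore, $\|(\bar y^n)^3\|_{-1}^2\le CQ^{3/2}=o(Q)$. Now (4.4) gives the first inequality of (4.5) at $n+1$. Hence (4.6) holds at $n+1$, and $P_{n+1}\le CQ$.

By (4.2), (4.7) and Young's inequality,
$$|r^{k+1}-r^k|\le CQ+K\big(\tau+\sqrt{\tau Q}\big)\le CQ+K\tau.$$
The same bound holds for each term of
$$E_1[\bar u^k]-E_1[\bar U^k]=(-1)^k\big(g(\bar U^k)+a\bar U^k(\bar y^k)^2,\bar y^k\big)+\tfrac12\big(g'(\bar U^k)\bar y^k,\bar y^k\big)+\tfrac a4\|\bar y^k\|_{L^4}^4.$$
Since $|R(\bar U^n)-R(\bar U^{n-1})|\le K\tau$, we conclude from (4.3) that
$$|\xi_n-\xi_{n-1}|\le CQ+K\tau\le(C\eta+o(1))\,Q/W. \tag{4.8}$$

*Step 4: growth.* Convexity gives $8a((y^n)^3,y^{n+1}-y^n)\le2(Q_{n+1}-Q_n)$. Since $\bar y^n=2y^n-\frac12(y^n-y^{n-1})$ and $\|y^k\|_{L^3}=o(1)$,
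$$\|(\bar y^n)^3-8(y^n)^3\|_{L^{6/5}}\le o(1)\,\gamma_{n-1}^{1/2}.$$
Testing (4.1) with $y^{n+1}-y^n$ and using (4.7), we get
$$\tfrac12\gamma_n+P_{n+1}-P_n\le2\xi_n(Q_{n+1}-Q_n)+o\big(\gamma_n+\gamma_{n-1}+Q^2/W\big).$$
With (4.8), this becomes
$$J_{n+1}-J_n\ge\tfrac{12}{25}\gamma_n-(C\eta+o(1))\,Q^2/W. \tag{4.9}$$
In particular $J_{n+1}\ge J_n-o(Q)$. So both $P_n$ and $P_{n+1}$ are at most $2\xi_nQ-J_n+o(Q)$.

Next, test (4.1) with $y^{n+1}+y^n$. By (4.6) and (4.7),
$$W_{n+1}-W_n\ge32\xi_nQ-4(P_n+P_{n+1})-o(Q)\ge16\xi_nQ+8J_n-o(Q).$$
As $0\le J_n\le2\xi_{n-1}Q$, it follows that
$$W_{n+1}-W_n\ge\max\{7Q,\,15J_n\}. \tag{4.10}$$
The Cauchy–Schwarz inequality gives $(W_{n+1}-W_n)^2\le(4+o(1))W\gamma_n$. Hence (4.9) and (4.10) yield
$$J_{n+1}-J_n\ge\Big(\frac3{25}-C\eta-o(1)\Big)\frac{(W_{n+1}-W_n)^2}{W}.$$
Here $C$ depends on $\phi$ only through $M$. Choose $\eta$ so that $\frac3{25}-C\eta>\frac7{60}$. Then
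$$J_{n+1}\ge J_n\Big(1+\frac74\,\frac{W_{n+1}-W_n}{W_n}\Big)\ge J_n\Big(\frac{W_{n+1}}{W_n}\Big)^{5/3},$$
because $1\le W_{n+1}/W_n\le1+o(1)$. This completes the induction.

Finally, (4.5), (4.6) and (4.10) give $W_n^{-2/3}-W_{n+1}^{-2/3}\ge\Lambda^{1/3}\tau^{2/3}$ for $1\le n<N$. Summing, $(N-1)\tau\le K\Lambda^{-5/3}$. This contradicts the definition of $N$. ∎

**Theorem 4.2.** *Let $1\le s<3/2$, and use the undamped start. There is a residual set of $u^0\in H^s$ for which, for every $T>0$, the family $u_\tau$ has at least two limit points in $C([0,T];L^2)$ as $\tau\to0$. One of them is the solution of* (1.1). *In particular, $u_\tau$ does not converge in the sense of distributions.*

*Proof.* For $M,j\in\mathbb N$, let $B_M=\{u^0\in H^s:\|u^0\|_1<M\}$. Let $O_{M,j}$ consist of those $u^0\in B_M$ for which $\xi_n<1-\eta(M)$ for some $\tau<1/j$ and some $t_n<1/j$. This set is open by continuous dependence. It is dense in $B_M$ by Proposition 4.1, since
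$$\|\Lambda\psi(\cdot/\sqrt\tau)\|_s\le K\Lambda\tau^{(3/2-s)/2}\to0.$$
Let $O_j'$ be the set of data for which $\max_{t_n\le j}|\xi_n-1|<1/j$ for some $\tau<1/j$. It is open, and it contains $C^\infty$ by Theorem 3.1. Remove from $H^s$ the constants, all sets $B_M\setminus O_{M,j}$, and the complements of all $O_j'$. What remains is residual.

Let $u^0$ belong to it. The sets $O_j'$ and Lemma 2.1 give a sequence converging to the solution of (1.1). The sets $O_{M,j}$, Corollary 2.3 and Lemma 2.1 give another limit $u$, whose coefficient satisfies $\xi(t)\le1-\eta+Ct^{1/4}$ for almost every $t<1$.

Suppose that $u$ also solved (1.1) on $(0,T)$. Then $\Delta g(u(t))=0$ for almost every small $t$. Thus $u(t)\in H^1$ would take at most three values and would be constant. By continuity $u^0$ would be constant, which was excluded. ∎

## 5. Sign reversal.

### 5.1. A profile that starts from zero energy.

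On short scales, (4.1) is governed by
$$V'(\sigma)=(-\Delta)^{-1}V(\sigma)^3\quad\text{in }\mathbb R^3. \tag{5.1}$$
We need a solution that grows from arbitrarily small energy to large energy. We obtain it by solving backward, in a symmetry class that excludes slowly decaying tails.

Let $\omega=1+|x|^4$. Let $X$ be the space of functions on $\mathbb R^3$ that are odd in each coordinate and satisfy $\|V\|_X^2=\int\omega|\nabla V|^2<\infty$. Such functions contain no spherical harmonics of degree less than $3$, so
$$\int|x|^k|\nabla V|^2\ge12\int|x|^{k-2}V^2,\qquad k=2,4. \tag{5.2}$$
Together with Sobolev's inequality, this gives $\|(1+|x|)V\|+\|(1+|x|^2)V\|_{L^6}\le C\|V\|_X$.

**Lemma 5.1.** *For nonzero $V(0)\in X\cap C_c^\infty$, equation* (5.1) *has a solution $V\in C^\infty((-\infty,0];X)$. The functions $W(\sigma)=\|\nabla V(\sigma)\|^2$ and $q(\sigma)=\int V(\sigma)^4$ satisfy $W'=2q>0$, $q'\ge0$, and $W(-\infty)=0$.*

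*Proof.* Let $h\in C_c^\infty$ be odd in each coordinate, and let $Z=(-\Delta)^{-1}h$. The multipole expansion gives $Z=O(|x|^{-4})$ and $\nabla Z=O(|x|^{-5})$. Integration by parts and (5.2) yield
$$\int\omega hZ=\|Z\|_X^2-10\int|x|^2Z^2\ge\tfrac16\|Z\|_X^2.$$
Hence $\|Z\|_X\le C\|(1+|x|^2)h\|_{L^{6/5}}$. Both inequalities extend by density to all $h$ with this symmetry and finite weighted norm. So the right side of (5.1) is a continuous cubic polynomial on $X$, with norm at most $C\|V\|_{L^3}^2\|V\|_X$.

Along the local solution, $\frac d{d\sigma}\int\omega V^4=4\int\omega V^3V'\ge0$. Thus, for $\sigma\le0$,
$$\int|V|^3\le\Big(\int\omega V^4\Big)^{3/4}\Big(\int\omega^{-3}\Big)^{1/4}\le K.$$
Gronwall's inequality now extends $V$ to $(-\infty,0]$. Direct differentiation gives $W'=2q$ and $q'=4\|\nabla V'\|^2$. Uniqueness for (5.1) gives $q>0$.

The decay of $W$ is an instance of Bruck's principle for even convex functionals [3], and has a short direct proof. Since $q$ is monotone and integrable, $|\sigma|q(\sigma)\to0$ as $\sigma\to-\infty$. By Hölder's inequality in space and then in time,
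$$W(\sigma)=(V(\sigma),-\Delta V(0))-\int_\sigma^0\big(V(\sigma),V(s)^3\big)ds\le Kq(\sigma)^{1/4}\big(1+|\sigma|^{1/4}\big)\to0.\qquad∎$$

### 5.2. The initial layer.

**Proposition 5.2.** *Let $\phi\in C^\infty$ and $\varepsilon>0$. There are data $u^0=\phi+y^0$, depending on $\tau$, and integers $N=O(\tau^{-1/2})$, such that $\|y^0\|_1<\varepsilon$ for small $\tau$ and $\xi_N\to-1$ as $\tau\to0$.*

*Proof.* Let $R_0=R(\phi)$. In Lemma 5.1, take $W(0)>2R_0^2+\varepsilon^2$, and choose $\sigma_0<0$ with $W(\sigma_0)<\varepsilon^2$. Consider
$$\dot\sigma=\xi,\qquad \dot\xi=-\frac{q(\sigma)}{2R_0^2},\qquad \sigma(0)=\sigma_0,\quad \xi(0)=1. \tag{5.3}$$
This system conserves $R_0^2\xi^2+\frac12W(\sigma)$, so $\sigma$ stays below a negative constant. While $\sigma\ge\sigma_0$, we have $\dot\xi\le-q(\sigma_0)/(2R_0^2)<0$. Hence $\sigma$ returns to $\sigma_0$ at a finite first time $\theta>0$, and $\xi(\theta)=-1$. We show that the scheme follows (5.3).

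*Step 1: an approximate solution.* Put
$$\ell=\sqrt\tau,\qquad h=16a\ell,\qquad N=\lfloor\theta/h\rfloor,\qquad \sigma_{n+1}=\sigma_n+h\xi_n.$$
Until the end of the proof, we consider only those $n\le N$ for which $\sigma_0,\dots,\sigma_{n+1}$ lie in $I=[\sigma_0-1,0]$.

For $Z\in X$, let $Z_\ell(x)=\ell^{-1/2}Z(x/\ell)$. Let $\chi$ be a radial cutoff with values in $[0,1]$, equal to $1$ for $|x|\le1$ and supported in $|x|<2$. Define the mean-zero functions $v^n=\chi V(\sigma_n)_\ell$ on $\Omega$, and take $y^0=v^0$. Then $\|y^0\|_1^2=W(\sigma_0)+o(1)$. Scaling and Hardy's inequality give
$$\begin{gathered}\|v^n\|_{L^p}\le K\ell^{3/p-1/2}\quad(2\le p\le6),\qquad \|v^n\|_{L^4}^4=\ell\,(q(\sigma_n)+o(1)),\\ \|v^n\|_{-1}\le C\||x|v^n\|\le K\ell^2.\end{gathered} \tag{5.4}$$

Set $v^{-1}=-v^0$ and $\bar v^n=\frac12(3v^n+v^{n-1})$. We claim that
$$\big\|\tfrac12L(v^{n+1}-v^n)-a\xi_n(\bar v^n)^3\big\|_{-1}\le\begin{cases}K\ell,&n=0,\\ K\ell^2,&n\ge1.\end{cases} \tag{5.5}$$
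Write $V=V(\sigma_n)$ and $Z=V'(\sigma_n)$. Taylor's formula gives $v^{n+1}-v^n=h\xi_n\chi Z_\ell+O(\ell^2)$ in $H^1$. Since $-\Delta Z_\ell=\ell^{-1}V_\ell^3$,
$$\|L(\chi Z_\ell)-\ell^{-1}\chi V_\ell^3\|_{-1}\le K\|Z_\ell\|\le K\ell.$$
Next, $\|(\chi-\chi^3)V_\ell^3\|_{L^{6/5}}\le\||x|^2V_\ell^3\|_{L^{6/5}}\le K\ell^3$. Finally, by (5.4),
$$\|(\bar v^n)^3-8(v^n)^3\|_{L^{6/5}}\le K\ell\|v^n-v^{n-1}\|_1.$$
The last norm is $O(\ell)$ for $n\ge1$ and $O(1)$ for $n=0$. This proves (5.5).

*Step 2: the error.* Let $\zeta^n=y^n-v^n$ and $\bar\zeta^n=\bar y^n-\bar v^n$, so that $\zeta^{-1}=\zeta^0=0$. Suppose that $\|\zeta^k\|_L\le\ell^{1/4}$ for $k\le n$. Put $\Sigma=\zeta^{n+1}+\zeta^n$ and $E=\max_{k\le n+1}\|\zeta^k\|_L$. Substitute $y=v+\zeta$ in (4.1) and test with $\Sigma$. For $n\ge1$ we obtain
$$\begin{aligned}\tfrac12\big(\|\zeta^{n+1}\|_L^2-\|\zeta^n\|_L^2\big)+\tfrac1\tau\|\Sigma\|_{-1}^2\le{}&K\int_\Omega\big((\bar v^n)^2|\bar\zeta^n|+(\bar v^n)^2+|\bar\zeta^n|^3+|\bar\zeta^n|^2\big)|\Sigma|\,dx\\&+K\|\Sigma\|_{-1}+K\ell^2E.\end{aligned}$$
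The term $K\|\Sigma\|_{-1}$ accounts for $g'(\bar U^n)\bar y^n$ and $\tau^{-1}(-\Delta)^{-1}(v^{n+1}+v^n)$, both of which are bounded in $H^1$. By (5.4), the integral is at most
$$K\big(\ell E^2+\ell^{3/2}E+\ell^{1/4}E^{3/2}\|\Sigma\|_{-1}^{1/2}\big).$$
Young's inequality and $\tau=\ell^2$ give
$$\|\zeta^{n+1}\|_L^2-\|\zeta^n\|_L^2\le K(\ell E^2+\ell^2).$$
For $n=0$ there is an additional term $K\ell$. As $N\ell\le K$, Gronwall's inequality gives $E^2\le K\ell$. For small $\tau$ this closes the induction.

*Step 3: the auxiliary variable.* By Step 2 and (5.4),
$$\big(a(\bar y^n)^3,y^{n+1}+y^n\big)=h\,q(\sigma_n)+o(\ell)\qquad(n\ge1),$$
and this quantity is $O(\ell)$ for $n=0$. Since $\|y^n\|_{L^3}\le K\ell^{1/2}$,
$$|(f^n,y^{n+1}+y^n)|\le K\big(\ell^{3/2}+\|y^{n+1}+y^n\|_{-1}\big).$$
By (2.2), $\sum_{n\le N}\|y^{n+1}+y^n\|_{-1}\le K(N\tau)^{1/2}=o(1)$. Moreover, $r^0$ and $R(\bar u^n)$ equal $R_0+o(1)$. Summing (4.2), we find
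$$\xi_n=1-\frac h{2R_0^2}\sum_{k<n}q(\sigma_k)+o(1),\qquad \sigma_n=\sigma_0+h\sum_{k<n}\xi_k.$$
Since $q$ is Lipschitz on $I$, Gronwall's inequality gives $(\sigma_n,\xi_n)=(\sigma(nh),\xi(nh))+o(1)$. In particular, $\sigma_n$ stays away from the endpoints of $I$, so the argument covers all $n\le N$. Thus $\xi_N\to\xi(\theta)=-1$. ∎

### 5.3. The limit equation.

**Theorem 5.3.** *Use the undamped start. For every $u^0$ in a residual subset of $H^1$, there is a sequence $\tau\to0$ along which $u_\tau$ converges in $C([0,T_*];L^2)$ to a weak solution $u$ of* (1.4) *with $u(0)=u^0$. Here $T_*>0$ depends only on $a,b,\lambda,C_0$ and a bound for $\|u^0\|_1$, and*
$$1-\frac{2R(u^0)}{R(u(t))}\le-\frac12\qquad\text{for }0\le t\le T_*.$$

*Proof.* Consider the set of data for which $|\xi_N+1|<1/j$ for some $\tau<1/j$ and some $t_N<1/j$. It is open in $H^1$, and it is dense by Proposition 5.2. Fix $u^0$ in the intersection of these sets over $j$. Along a sequence $\tau\to0$ we then have $t_N\to0$ and $\xi_N\to-1$.

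By (2.3), $u^N$ and $u^{N+1}$ tend to $u^0$ in $L^2$ and weakly in $H^1$. Hence $r^N$ and $r^{N+1}$ tend to $-R(u^0)$. The energy law then forces $u^N$ and $u^{N+1}$ to converge strongly in $H^1$. Thus
$$\|d^N\|_L\to0,\qquad \delta_N\to2R(u^0). \tag{5.6}$$
By Corollary 2.3, there is $T_*\in(0,1]$ such that $\xi_n\le-\frac12$ for $t_N\le t_n\le T_*$ and small $\tau$. It remains to show that $\delta_n$ is asymptotically constant on this interval.

For $t_N\le t_k\le T_*$, put
$$S_k=\frac1\tau\sum_{n=N+1}^k\|d^n-d^{n-1}\|_{-1}^2,\qquad Y_k=\tau\sum_{n=N}^k\|d^n\|_L^2.$$
By (2.3), $\sum_{n\le N}\|d^n\|^2=o(1)$. By (2.2), (2.3), (2.5) and interpolation, $\sum_{n\le k}\|e^n\|^2\le C\sqrt\tau$. Using (2.5) again, with $\kappa\to0$ and $2d^n=e^n+(d^n-d^{n-1})$, we get
$$\sum_{n=1}^k\rho_n\le o(1)+C\sum_{n=0}^k\|d^n\|^2\le o(1)+C(S_kY_k)^{1/2}. \tag{5.7}$$
Sum (2.6) over $N<n\le k$. Since $\xi_n\le-\frac12$, (5.6) and (5.7) give
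$$\|d^k\|_L^2+S_k+\frac14\sum_{n=N+1}^kH_n\le o(1)+CY_k.$$
By Gronwall's inequality, both sides are $o(1)$. Now (2.7) and (5.7) give $\delta_k=\delta_N+o(1)$, and therefore
$$\xi_k=1-\frac{2R(u^0)}{R(u^k)}+o(1).$$
Lemma 2.1 and (2.4) complete the proof. ∎

**Remark 5.4.** Equation (1.4) is the $H^{-1}$ gradient flow of $\frac12\|u\|_L^2+(R(u)-2R(u^0))^2$. This is the modified energy evaluated at $r=R(u)-2R(u^0)$, and at $t=0$ it equals the true energy.

## 6. Concluding remarks.

For the periodic three-dimensional Cahn–Hilliard equation with a quartic potential, unconditional energy stability does not make the undamped Crank–Nicolson SAV scheme convergent in the energy space. Its Sobolev threshold is $3/2$, whatever the values of $\lambda$ and $C_0$. A single first-order starting step removes the obstruction.

These results do not conflict with the error estimate of [12, Theorem 5.1], which concerns smooth solutions. The endpoint $s=3/2$ is not settled here. The divergent data come from a category argument, and the wrong limits are obtained along subsequences. We have not treated other predictors for $\bar u^n$ or fully discrete schemes. The perturbations used above have width $\sqrt\tau$, so a spatial grid would have to resolve that scale to represent them.
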